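\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}

\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\Cp{{\mathbb C^+}}
\newcommand\Pto{\overset{\Prob}{\to}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Hermite Factors of Beta Dyson's Brownian Motions\\ and a Sharp Freezing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $N$ is fixed and $\beta\to\infty$, beta Dyson's Brownian motions at time $t$ converge to the finite free convolution of their initial data with $\sqrt t$ times the zeros of the $N$th Hermite polynomial. We ask when the configuration at a finite $\beta\ge1$ is exactly the finite free convolution of some real data with $\sqrt r$ times those zeros. Let $N\to\infty$, and take initial data of size $O(\sqrt N)$ whose rescaled empirical measures converge. If $\limsup r<t$ and $Nr/\log N\to\infty$, we show that the answer changes sharply at $\log\beta\sim NB(r)$, for an explicit function $B$. In particular, a Hermite factor of fixed size requires $\beta$ to be exponentially large in $N$. For Gaussian beta ensembles with $\log\beta/\log N\to\infty$, the largest possible $r$ is asymptotic to $1-\beta^{-1/N}$. We also prove non-asymptotic bounds for arbitrary initial data. For fixed $N$ and initial data with largest multiplicity $m\ge2$, we find a limit law on the scale $\beta^{-1/m}$.
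\end{abstract}

\section{Introduction}

Let $N\ge2$ and $W=\{x\in\R^N:x_1<\dots<x_N\}$. The Gaussian beta ensemble is the probability measure on $W$ with density proportional to
\[
\Delta(x)^\beta e^{-\beta|x|^2/4},\qquad \Delta(x)=\prod_{i<j}(x_j-x_i).
\]
It is the law at time one, under the zero initial condition, of beta Dyson's Brownian motions
\begin{equation}\label{DBM}
d\lambda_i(t)=\sqrt{\frac2\beta}\,db_i(t)+\sum_{j:j\ne i}\frac{dt}{\lambda_i(t)-\lambda_j(t)},\qquad \lambda_i(0)=a_i,
\end{equation}
where $a_1\le\dots\le a_N$ and the $b_i$ are independent standard Brownian motions. We assume $\beta\ge1$ throughout. Then \eqref{DBM} has a unique ordered strong solution, and it lies in $W$ at all positive times \cite{CL,GM}.

Let $h=(h_1,\dots,h_N)$ be the ordered zeros of the probabilist's Hermite polynomial $H_N$, and let $\boxplus_N$ be the finite free convolution \cite{MSS}. Nakano, Trinh and Wang \cite[Theorem 1.1]{NTW} proved that, for fixed $N$ and $\beta\to\infty$,
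\begin{equation}\label{LLN}
\lambda(t)\Pto y(t):=a\boxplus_N\sqrt t\,h,
\end{equation}
uniformly on bounded time intervals. As they point out, the limit is a convolution in other regimes too. For example, when $N\to\infty$ with $\beta$ fixed, the rescaled empirical measures of $\lambda(t)$ and of $y(t)$ tend to the same free convolution with a semi-circle distribution \cite{VW}.

This paper determines how far \eqref{LLN} can be improved from an approximation to an identity. We allow the initial data to be replaced by any real vector, which may be random, and we allow the time to be shortened. The best that can be achieved is measured by
\begin{equation}\label{tau}
\tau(x)=\max\{r\ge0: x=a'\boxplus_N\sqrt r\,h\text{ for some }a'\in\R^N\},
\end{equation}
which we call the \emph{Hermite part} of $x$. Clearly $\tau(y(t))\ge t$. We write $\tau=\tau(\lambda(t))$.

Convolution with Hermite zeros is a heat flow on polynomials, so $-\tau(x)$ is the de Bruijn--Newman constant of $\prod_i(z-x_i)$. Csordas, Smith and Varga \cite{CSV} bounded such constants by means of close pairs of zeros, and Rodgers and Tao \cite{RT} proved that the constant of the Riemann $\xi$-function is non-negative. Hall and Ho \cite{HH} contrasted Hermite polynomials, whose zeros stay real under the inverse flow, with characteristic polynomials of the GUE, whose zeros they expected to collide almost at once. Their heat flow conjecture was recently proved in \cite{HV} for limiting measures with a Lipschitz Cauchy transform, a condition that excludes measures on $\R$. In another direction, Ameur, Marceca and Romero \cite{AMR} showed that $\beta\ge c\log N$ is enough for Gaussian beta ensembles to be separated and equidistributed like Hermite zeros. We know of no earlier result on the size of $\beta$ at which the behavior under the inverse flow changes. It turns out to be far larger than $\log N$, and it depends on the initial data.

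Fix $t>0$. Let $a$ depend on $N$, and assume that for a constant $R$ and a probability measure $\mu$,
\begin{equation}\label{A}
\max_i|a_i|\le R\sqrt N,\qquad \frac1N\sum_{i=1}^N\delta_{a_i/\sqrt N}\to\mu\quad\text{weakly as }N\to\infty.
\end{equation}
Let $\rho_u$ be the density of the free convolution of $\mu$ with the semi-circle distribution of variance $u$. Following Biane \cite{Biane}, put
\[
v_u(\alpha)=\inf\Big\{v>0:\int\frac{d\mu(x)}{(\alpha-x)^2+v^2}\le\frac1u\Big\}.
\]
The threshold is given by the function
\begin{equation}\label{B}
B(r)=\sup_{\alpha\in\R}\int_{t-r}^t\frac{v_u(\alpha)^2}{u^2}\,du,\qquad 0<r<t.
\end{equation}
It satisfies $0<B(r)\le\log\frac t{t-r}$, and the upper bound is attained when $\mu$ is a point mass.

\begin{theorem}\label{thm:main}
Assume \eqref{A}. Let $\beta=\beta_N\ge1$, and let $r=r_N$ satisfy $\limsup r_N<t$ and $Nr_N/\log N\to\infty$. For each fixed $\varepsilon\in(0,1)$, the following hold as $N\to\infty$.
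\begin{enumerate}[label=\rm(\roman*)]
\item If $\log\beta\ge(1+\varepsilon)NB(r)$, then $\Prob(\tau>r)\to1$.
\item If $\log\beta\le(1-\varepsilon)NB(r)$, then $\Prob(\tau\ge r)\to0$.
\end{enumerate}
\end{theorem}

Part (ii) says that below the threshold, with high probability, no real $a'$ satisfies $\lambda(t)=a'\boxplus_N\sqrt r\,h$. This happens even though $\lambda(t)$ may be exponentially close to $y(t)$, which has such a representation.

\begin{corollary}\label{cor}
Assume \eqref{A}, and let $N\to\infty$ with $\log\beta/\log N\to\infty$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\log\beta=o(N)$, then $N\tau/\log\beta\Pto(\pi\|\rho_t\|_\infty)^{-2}$.
\item For Gaussian beta ensembles $(a=0,\ t=1)$, we have $\tau/(1-\beta^{-1/N})\Pto1$.
\item There is a constant $L>0$ such that $\min(\tau,t)\Pto t$ for $\beta=e^{LN}$ if and only if the logarithmic potential $\int\log|\alpha-x|\,d\mu(x)$ is bounded below in $\alpha\in\R$.
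\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} does not give the sharp constant when $\beta$ is at most polynomial in $N$. That range is covered by the non-asymptotic bounds of Theorem~\ref{thm:bounds}, which hold for all initial data. Under \eqref{A} they give $\min(\tau,t)=O(\log(\beta N)/N)$ with high probability, for every $\beta\ge1$. Theorem~\ref{thm:fixed} treats the regime of \cite{NTW}, where $N$ is fixed. If the largest multiplicity in $a$ is $m\ge2$, then $t-\tau$ lives on the scale $\beta^{-1/m}$.

The idea behind Theorem~\ref{thm:main} is as follows. The inverse flow is a Gaussian average. For the frozen polynomial, this average involves an exponentially large cancellation. Thermal noise of relative size $\beta^{-1/2}$ has no such cancellation, and the zeros cease to be real when the averaged noise overtakes the averaged polynomial.

Section~\ref{sect:heat} collects deterministic facts, and Section~\ref{sect:bounds} proves the non-asymptotic bounds. Theorem~\ref{thm:main} and Corollary~\ref{cor} are proved in Section~\ref{sect:threshold}. Section~\ref{sect:fixed} concerns fixed $N$. Two appendices supply the estimates on free convolutions and on the heat flow.

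\section{Finite free convolution with Hermite zeros}\label{sect:heat}

For $x\in\R^N$, let $\chi_x(z)=\prod_i(z-x_i)$. For $r\in\R$, let $T_r=e^{-rD^2/2}$, where $D=d/dz$. For $u\ge0$, the polynomial $T_u\chi_x$ is real-rooted, and its ordered zeros are $x(u)=x\boxplus_N\sqrt u\,h$; see \cite[Appendix B]{NTW}. While these zeros are simple, they solve
\[
x'(u)=F(x(u)),\qquad F_i(x)=\sum_{j:j\ne i}\frac1{x_i-x_j}.
\]
We shall use the elementary identities
\begin{equation}\label{F}
\langle F(x),x\rangle=\binom N2,\qquad -\operatorname{div}F(x)=\sum_{i\ne j}\frac1{(x_i-x_j)^2}=|F(x)|^2.
\end{equation}
The first one gives $|x(u)|^2=|x|^2+N(N-1)u$. The largest zero is subadditive under $\boxplus_N$ \cite{MSS}, so $\max_i|x_i(u)|\le\max_i|x_i|+2\sqrt{Nu}$. The inverse flow is
\begin{equation}\label{Gauss}
T_{-r}\phi(x)=\Ex[\phi(x+\sqrt rZ)],\qquad r\ge0,
\end{equation}
with $Z$ standard Gaussian. We use \eqref{Gauss} to define $T_{-r}\phi$ for any continuous $\phi$ of polynomial growth.

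The next lemma rests on a known comparison principle for gaps; see \cite[Lemma 2.10]{AH} for its stochastic version.

\begin{lemma}\label{lem:gaps}
For $x\in\R^N$, $u>0$ and $i<j$,
\[
x_j(u)-x_i(u)\ge\sqrt u\,(h_j-h_i)\ge2(j-i)\sqrt{u/N}.
\]
Moreover, for every $\xi\in\R^N$,
\[
\sum_{i<j}\frac{(\xi_i-\xi_j)^2}{(x_i(u)-x_j(u))^2}\le\frac{N-1}{2u}|\xi|^2.
\]
\end{lemma}
\begin{proof}
Let $x\in W$. The gaps $d_i=x_{i+1}-x_i$ evolve by
\[
d_i'=\frac2{d_i}-\sum_{j\ne i,i+1}\frac{d_i}{(x_i-x_j)(x_{i+1}-x_j)}.
\]
The right-hand side is non-decreasing in each of the other gaps, so Kamke's comparison theorem applies. Comparing with the solution $\sqrt{u+\epsilon}\,h$ for small $\epsilon>0$ gives the first inequality. It extends to all $x$ by continuity of zeros.

The function $e^{-x^2/4}H_N(x)$ solves $\phi''+(N+\frac12-\frac{x^2}4)\phi=0$. By Sturm comparison, $h_{i+1}-h_i\ge\pi/\sqrt{N+1/2}\ge2/\sqrt N$.

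Finally, the quadratic form $\sum_{i<j}(\xi_i-\xi_j)^2/(h_i-h_j)^2$ has eigenvalues $0,\frac12,\dots,\frac{N-1}2$ \cite{ABCOP}. (This is equivalent to the covariance spectrum in \cite[Section 4.2]{NTW}.) The last claim follows from this and the first inequality.
\end{proof}

The admissible $r$ in \eqref{tau} form a compact interval, and $N(N-1)\tau(x)\le|x|^2$. By definition, $\tau(x)\ge r$ if and only if $T_{-r}\chi_x$ is real-rooted. Having real simple zeros is an open condition, so Lemma~\ref{lem:gaps} also shows that
\[
\tau(x)>r\quad\Longleftrightarrow\quad T_{-r}\chi_x\text{ has $N$ distinct real zeros}.
\]

\section{Bounds for arbitrary initial data}\label{sect:bounds}

\begin{theorem}\label{thm:bounds}
Let $N\ge2$, $\beta\ge1$ and $0<r<t$. For arbitrary initial data $a$, put $V=t+|a|^2/N^2$. Then
\begin{align}
\Prob(\tau\le r)&\le\frac{e^2N^2}\beta\Big(\frac t{t-r}\Big)^N,\label{lower}\\
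\Prob(\tau>r)&\le\frac2{\beta N}+\Big(5000\,\frac{\beta V}r\,e^{-Nr/(32V)}\Big)^{N/2}.\label{upper}
\end{align}
\end{theorem}

In particular, $\min(\tau,t)\le64V\log(\beta N)/N$ with probability tending to one as $N\to\infty$, uniformly in $a$ and $\beta$. We need two lemmata. The first is a standard consequence of the monotonicity of the drift.

\begin{lemma}\label{lem:L2}
$\Ex|\lambda(t)-y(t)|^2\le2Nt/\beta$.
\end{lemma}
\begin{proof}
For $x,y\in W$ and $\xi=x-y$,
\begin{equation}\label{mono}
\langle\xi,F(x)-F(y)\rangle=-\sum_{i<j}\frac{(\xi_i-\xi_j)^2}{(x_i-x_j)(y_i-y_j)}\le0.
\end{equation}
Apply It\^o's formula on $[\epsilon,t]$ and let $\epsilon\to0$. This gives $|\lambda(t)-y(t)|^2\le M_t+2Nt/\beta$ for a local martingale $M$ starting at zero. On bounded time intervals $M$ is then bounded below, so $\Ex M_t\le0$.
\end{proof}

\begin{lemma}\label{lem:density}
Let $f$ be the density of $\lambda(t)$, and let $f_j$ be its integral over the $j$th coordinate. If all gaps of $x\in W$ are at least $\delta$, where $0<\delta\le\sqrt t$, then
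\[
f(x)\le\Big(\frac{3\sqrt\beta}\delta\Big)^N,\qquad f(x)\le\frac{3\sqrt\beta}\delta\,f_j\big((x_i)_{i\ne j}\big).
\]
\end{lemma}
\begin{proof}
The process \eqref{DBM} is a rescaled radial Dunkl process of type $A$. Its density on $W$ is a constant times $\Delta(x)^\beta e^{-\beta|x|^2/(4t)}J(x)$, where $J$ is a generalized Bessel function \cite{RV}. By R\"osler's positivity theorem \cite{Rosler}, $J$ is the Laplace transform of a compactly supported probability measure on $\R^N$. Hence $J$ is log-convex.

Let $k\in\R^N$ satisfy $\max_i|k_i|\le\delta/4$. Then $x\pm k\in W$, and
\[
\frac{f(x+k)f(x-k)}{f(x)^2}\ge e^{-\beta|k|^2/(2t)}\prod_{i<j}\Big(1-\frac{(k_i-k_j)^2}{(x_i-x_j)^2}\Big)^\beta\ge e^{-10\beta|k|^2/\delta^2}.
\]
Here we used $\log(1-u)\ge-4u/3$ on $[0,1/4]$, together with
\[
\sum_{i<j}\frac{(k_i-k_j)^2}{(x_i-x_j)^2}\le\sum_{i<j}\frac{2k_i^2+2k_j^2}{\delta^2(i-j)^2}\le\frac{2\pi^2}{3\delta^2}|k|^2.
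\]
Therefore $f(x+k)+f(x-k)\ge2f(x)e^{-5\beta|k|^2/\delta^2}$. Put $\ell=\delta/(4\sqrt\beta)$. Integrate this inequality over $[-\ell,\ell]^N$, or over the segment $[-\ell,\ell]$ in the $j$th direction. Since $2e^{5/16}<3$, the two claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
We start with \eqref{lower}. For $t-\tau\le u\le t$ and $u>0$, let $x(u)$ be the zeros of $T_{u-t}\chi_{\lambda(t)}$. Put $\xi=x-y$ and $\theta(u)=|\xi(u)|\sqrt{N/(2u)}$. Lemma~\ref{lem:gaps} gives $|\xi_i-\xi_j|\le\theta|y_i-y_j|$. So, while $0<\theta<1$, formula \eqref{mono} and Lemma~\ref{lem:gaps} give
\[
\frac d{du}\log\theta^2\ge-\frac{N-1}{u(1-\theta)}-\frac1u\ge-\frac N{u(1-\theta)}.
\]
Thus $u^{N/2}\theta e^{-\theta}$ is non-decreasing while $\theta<1$.

Suppose that $\theta(t)(t/(t-r))^{N/2}<1/e$. Going backward from $t$, we find that $\theta$ stays below a constant smaller than one down to time $t-\min(r,\tau)$. The zeros are therefore distinct at that time, which means that $\tau>r$. Since $\Ex\theta(t)^2\le N^2/\beta$ by Lemma~\ref{lem:L2}, Markov's inequality proves \eqref{lower}.

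For \eqref{upper}, note that $|y(t)|\le N\sqrt V$. By Lemma~\ref{lem:L2}, the vector $\lambda(t)$ lies in the ball $\mathcal B=\{|x|\le2N\sqrt V\}$ except with probability at most $2/(\beta N)$. Let $E=\{x\in W\cap\mathcal B:\tau(x)>r\}$. Each point of $E$ is the endpoint of a trajectory of $F$ of duration $r$. That trajectory lies in $W\cap\mathcal B$, because the norm increases along it. On $W\cap\mathcal B$, the identities \eqref{F} and the Cauchy--Schwarz inequality give
\[
-\operatorname{div}F\ge\binom N2^2\frac1{|x|^2}\ge\frac{N^2}{64V}.
\]
By Liouville's formula,
\[
\operatorname{Vol}(E)\le e^{-N^2r/(64V)}\frac{\operatorname{Vol}(\mathcal B)}{N!}\le e^{-N^2r/(64V)}\Big(\frac{8\pi e^3V}N\Big)^{N/2}.
\]
On $E$ all gaps are at least $\sqrt{r/N}$, so $f\le(9\beta N/r)^{N/2}$ there by Lemma~\ref{lem:density}. As $72\pi e^3<5000$, we obtain \eqref{upper}.
\end{proof}

\section{The sharp threshold}\label{sect:threshold}

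In this section we work under the assumptions of Theorem~\ref{thm:main}, and $N$ is large. Put $s=t-r$, and fix $s_0>0$ with $s\ge s_0$. Positive constants $c,C$ do not depend on $N$. We divide all positions by $\sqrt N$. Thus, with $\hat\lambda=\lambda(t)/\sqrt N$, we set
\[
P=\chi_{\hat\lambda},\qquad Q=T_{-r/N}P,\qquad p_u=\chi_{y(u)/\sqrt N}=T_{u/N}p_0.
\]
The question is whether $Q$ is real-rooted. We measure the size of $p_u$ near a real point $x$ by
\[
A_u(x)=|p_u(x+i\eta)|,\qquad\eta=\frac{\log N}N.
\]
Let $\Omega$ be the event
\[
\max_i|\hat\lambda_i-y_i(t)/\sqrt N|\le\kappa:=\sqrt{N/\beta}.
\]
Lemma~\ref{lem:L2} gives $\Prob(\Omega)\ge1-2t/N$.

We write $X\lesssim Y$ if $X\le e^{\epsilon_NNr}Y$ for a deterministic sequence $\epsilon_N\to0$ which depends neither on the space variable nor on the configuration in $\Omega$. Because $Nr/\log N\to\infty$, this notation absorbs all powers of $N$.

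\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:HL}, $B(r)\ge cr$. We may assume that
\begin{equation}\label{big}
\log\beta\ge cNr.
\end{equation}
In case (i) this is automatic. In case (ii), along those $N$ for which $\log\beta\le Nr/(128(t+R^2))$, the conclusion follows from \eqref{upper} with $r/2$ in place of $r$.

Under \eqref{big}, part (i) is Lemma~\ref{lem:sufficient} below. For part (ii), we evaluate $Q$ at a deterministic point $x_0$ chosen in Lemma~\ref{lem:Laplace}. If $\Omega$ holds and $Q$ is real-rooted, Lemma~\ref{lem:small} gives $|Q(x_0)|\lesssim A_s(x_0)$. On the other hand, Lemma~\ref{lem:large} shows that, with probability tending to one,
\[
|Q(x_0)|\gtrsim\beta^{-1/2}e^{NB(r)/2}A_s(x_0)\ge e^{\varepsilon cNr/2}A_s(x_0).
\]
The two bounds are incompatible for large $N$. Hence $\Prob(\tau\ge r)\to0$.
\end{proof}

We now prove the lemmata, assuming \eqref{big}. Then $\kappa$ is smaller than every negative power of $N$. By Lemma~\ref{lem:gaps}, the zeros of $p_s$, of $p_t$ and, on $\Omega$, of $P$ have gaps at least $\delta:=\sqrt{s_0}/N$. They all lie in a fixed interval $[-C,C]$.

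For a monic polynomial $q$ with real zeros $x_1,\dots,x_N$, and for $z$ in the upper half-plane $\Cp$, let
\[
\log q(z)=\sum_i\log(z-x_i),\qquad G_q(z)=\frac{q'(z)}{Nq(z)},
\]
with the principal branch of the logarithm. On $\Omega$,
\begin{equation}\label{close1}
|\log P(z)-\log p_t(z)|\le\frac{N\kappa}\eta,\qquad|G_P(z)-G_{p_t}(z)|\le\frac\kappa{\eta^2}\qquad(\im z\ge\eta).
\end{equation}
Expanding the product that defines $P$, we also get on $\Omega$
\begin{equation}\label{close2}
|P(x)-p_t(x)|\le\big((1+\kappa/\eta)^N-1\big)A_t(x)\lesssim\beta^{-1/2}A_t(x)\qquad(x\in\R).
\end{equation}
Finally, let $q$ be a real-rooted polynomial of any degree with gaps at least $\delta$. If $x\in\R$ is at distance at least $\delta/2$ from its zeros, then
\begin{equation}\label{cosh}
\frac{|q(x+i\eta)|}{|q(x)|}\le\prod_{k\ge0}\Big(1+\frac{\eta^2}{(k+\frac12)^2\delta^2}\Big)=\cosh\frac{\pi\eta}\delta\le N^C.
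\end{equation}

\begin{lemma}\label{lem:Laplace}
Uniformly in $x\in\R$,
\[
T_{-r/N}A_t(x)\lesssim e^{NB(r)/2}A_s(x).
\]
There is a bounded deterministic sequence $x_0=x_0(N)$ such that $\tilde A(x)=A_t(x)/(1+x^2)$ satisfies
\[
T_{-r/N}\tilde A(x_0)\gtrsim e^{NB(r)/2}A_s(x_0).
\]
\end{lemma}
\begin{proof}
Let $U_u$ be the logarithmic potential of $\rho_u$. With $G=G_{p_u}$ evaluated at $x+i\eta$,
\[
\frac1N\partial_x\log A_u=\re G,\qquad\frac1N\partial_u\log A_u=-\frac12\re\Big(G^2+\frac{G'}N\Big),\qquad\frac{|G'|}N\le\frac{|G|}{N\eta}.
\]
By Lemma~\ref{lem:local} and \eqref{dU}, these two derivatives differ from $\partial_xU_u$ and $\partial_uU_u$ by $o(1)$, uniformly on $[s_0,t]\times\R$. Therefore, uniformly in $x,k\in\R$,
\[
\Theta(x,k):=\frac1N\log\frac{A_t(x+k)}{A_s(x)}-\frac{k^2}{2r}=U_t(x+k)-U_s(x)-\frac{k^2}{2r}+o(1)(r+|k|).
\]
By \eqref{Gauss},
\[
\frac{T_{-r/N}A_t(x)}{A_s(x)}=\sqrt{\frac N{2\pi r}}\int_\R e^{N\Theta(x,k)}\,dk.
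\]
The gradient of $U$ is bounded, so $\Theta\le-k^2/(4r)$ for $|k|\ge Cr$. This range contributes at most $\sqrt2$. For $|k|\le Cr$, Lemma~\ref{lem:HL} gives $\Theta\le B(r)/2+o(r)$. This proves the upper bound.

For the lower bound, let $(x_0,k_0)$ be a maximizer in Lemma~\ref{lem:HL}, and integrate only over $|k-k_0|\le1/N$. On this interval $\Theta\ge B(r)/2-o(r)$, and $1+(x_0+k)^2$ is bounded.
\end{proof}

\begin{lemma}\label{lem:sufficient}
If $\log\beta\ge(1+\varepsilon)NB(r)$ and $N$ is large, then $\tau>r$ on $\Omega$.
\end{lemma}
\begin{proof}
Take the midpoints between consecutive zeros of $p_s$, and add the two points at distance $\delta$ beyond the extreme zeros. The signs of $p_s$ alternate along these $N+1$ points. At each of them, \eqref{close2}, Lemma~\ref{lem:Laplace} and \eqref{cosh} give
\[
|Q-p_s|=|T_{-r/N}(P-p_t)|\lesssim\beta^{-1/2}e^{NB(r)/2}A_s\lesssim e^{-\varepsilon cNr/2}|p_s|.
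\]
So the signs of $Q$ alternate as well, and $Q$ has $N$ distinct real zeros.
\end{proof}

The next lemma is the only place where the lower bound on $\beta$ uses real-rootedness of $Q$ under \eqref{big}. It makes $\log Q$ holomorphic on all of $\Cp$. Information can then be continued analytically from high up in the half-plane towards the real line.

\begin{lemma}\label{lem:small}
If $\Omega$ holds and $Q$ is real-rooted, then $|Q(x_0)|\lesssim A_s(x_0)$.
\end{lemma}
\begin{proof}
Take any sequence of such configurations with $N\to\infty$. It is enough to find a subsequence along which $\limsup(Nr)^{-1}\log(|Q(x_0)|/A_s(x_0))\le0$. We may assume that $x_0\to x_*$ and $r\to r_*\ge0$. Define holomorphic functions on $\Cp$ by
\[
\Psi_N(\zeta)=\frac1{Nr}(\log Q-\log p_s)(x_0+r\zeta),\qquad\gamma(\zeta)=g_t(x_*+r_*\zeta).
\]
Here $g_t$ is the Cauchy transform of $\rho_t$. The function $\gamma$ is bounded, and $\im\gamma\le0$.

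Fix $\zeta\in\Cp$ and put $z=x_0+r\zeta$. Then $\im z\ge\eta$ for large $N$. By Lemma~\ref{lem:local} and \eqref{close1}, both $G_P(z)$ and $G_{p_t}(z)$ tend to $\gamma(\zeta)$. Apply Lemma~\ref{lem:char} with $\sigma=r$, once to $q=Q$ and once to $q=p_s$. We obtain points $w=x_0+r\zeta_N$ and $\tilde w$, both of imaginary part at least $\eta$, such that
\[
\zeta_N\to\zeta-\gamma(\zeta),\qquad G_Q(w)\to\gamma(\zeta),\qquad w-\tilde w=o(r),
\]
and
\[
\log Q(w)-\log p_s(\tilde w)=\log P(z)-\log p_t(z)+o(Nr)=o(Nr).
\]
By Lemma~\ref{lem:local}, $|G_{p_s}|\le C$ on $\{\im z\ge\eta\}$. So $\tilde w$ can be replaced by $w$ in the last formula, and $\Psi_N(\zeta_N)\to0$.

The functions $G_Q(x_0+r\,\cdot)$ map $\Cp$ into the lower half-plane, and they are bounded along a sequence of points converging in $\Cp$. By the Schwarz--Pick lemma, they are locally uniformly bounded. The same is then true of $\Psi_N'=(G_Q-G_{p_s})(x_0+r\,\cdot)$, and hence of $\Psi_N$. Every subsequential limit of $\Psi_N$ vanishes on the range of $\zeta\mapsto\zeta-\gamma(\zeta)$. This map is holomorphic and non-constant, so its range is open. By Montel's theorem and the identity theorem, $\Psi_N\to0$ on $\Cp$.

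Since $Q$ is real-rooted, for each fixed $\epsilon>0$ we conclude that
\[
|Q(x_0)|\le|Q(x_0+i\epsilon r)|=e^{o(Nr)}|p_s(x_0+i\epsilon r)|\le e^{(C\epsilon+o(1))Nr}A_s(x_0).
\]
Letting $\epsilon\to0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:large}
With probability $1-O(1/N)$,
\[
|Q(x_0)|\gtrsim\beta^{-1/2}e^{NB(r)/2}A_s(x_0).
\]
\end{lemma}
\begin{proof}
Let $P_j(z)=P(z)/(z-\hat\lambda_j)$ and $Q_j=T_{-r/N}P_j(x_0)$. Then $Q_j$ does not depend on $\hat\lambda_j$, and $Q(x_0)$ is an affine function of $\hat\lambda_j$ with slope $-Q_j$.

\underline{Step 1} (One slope is large on $\Omega$). We build a positive polynomial of about the same size as $P$, so that its Gaussian average has no cancellation. Let $n=\lfloor(N-1)/2\rfloor$ and
\[
\phi(x)=\prod_{l=1}^n\big((x-\hat\lambda_{2l})^2+\eta^2\big).
\]
Fix $x\in\R$ and put $\omega(y)=\log|x+i\eta-y|$. Then
\[
\log\frac{|P(x+i\eta)|}{\phi(x)}=\sum_{l=1}^n\big(\omega(\hat\lambda_{2l-1})-\omega(\hat\lambda_{2l})\big)+\sum_{j>2n}\omega(\hat\lambda_j).
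\]
The first sum is bounded in absolute value by the total variation of $\omega$ on $[-C,C]$. This is at most $2\log(1+2C/\eta)=O(\log N)$. The second sum has one or two terms. Using \eqref{close1}, we get
\[
\tilde A(x)\lesssim\phi(x)\lesssim|P(x+i\eta)|.
\]
Applying \eqref{cosh} to $P_j$ gives $\phi(\hat\lambda_j)\lesssim|P_j(\hat\lambda_j)|$. Since $\deg\phi<N$, Lagrange interpolation gives
\[
\phi=\sum_{j=1}^N\frac{\phi(\hat\lambda_j)}{P_j(\hat\lambda_j)}P_j.
\]
Apply $T_{-r/N}$ and evaluate at $x_0$. By Lemma~\ref{lem:Laplace},
\begin{equation}\label{slope}
\max_j|Q_j|\gtrsim T_{-r/N}\phi(x_0)\gtrsim T_{-r/N}\tilde A(x_0)\gtrsim e^{NB(r)/2}A_s(x_0).
\end{equation}

\underline{Step 2} (Anti-concentration). Put $\vartheta=\beta^{-1/2}N^{-3}$. When the other coordinates are fixed, the inequality $|Q(x_0)|<\vartheta|Q_j|$ confines $\hat\lambda_j$ to an interval of length at most $2\vartheta$. By Lemma~\ref{lem:density}, after rescaling, the conditional density of $\hat\lambda_j$ is at most $3\sqrt\beta/\delta$ at every configuration in $\Omega$. Hence
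\[
\Prob\big(\Omega\cap\{|Q(x_0)|<\vartheta\max_j|Q_j|\}\big)\le N\cdot2\vartheta\cdot\frac{3\sqrt\beta}\delta=O(1/N).
\]
Together with \eqref{slope}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), apply Theorem~\ref{thm:main} with $r$ a constant multiple of $\log\beta/N$, and use the limit of $B(r)/r$ from Lemma~\ref{lem:HL}.

For (ii), we have $v_u(\alpha)^2=(u-\alpha^2)_+$, so $B(r)=-\log(1-r)$. Pass to a subsequence on which $\log\beta/N$ converges in $[0,\infty]$. If the limit is zero, use (i). If it is positive and finite, use Theorem~\ref{thm:main} with fixed $r$. If it is infinite, Theorem~\ref{thm:main} gives the lower bound on $\tau$, and the upper bound follows from $\tau\le|\lambda(1)|^2/(N(N-1))\Pto1$.

For (iii), Theorem~\ref{thm:main} shows that such an $L$ exists if and only if $\sup_{r<t}B(r)<\infty$. Put $K(v)=\int((\alpha-x)^2+v^2)^{-1}d\mu(x)$. Then $v<v_u(\alpha)$ if and only if $u>1/K(v)$, and $K(v)\le v^{-2}$. By Fubini's theorem,
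\[
\int_0^t\frac{v_u(\alpha)^2}{u^2}\,du=\int_0^{\sqrt t}2v\Big(K(v)-\frac1t\Big)_+dv.
\]
The right-hand side lies between $I-1$ and $I$, where $I=\int\log(1+t/(\alpha-x)^2)\,d\mu(x)$. Since $\mu$ has compact support, $I$ is bounded in $\alpha$ exactly when the logarithmic potential is bounded below.
\end{proof}

\section{A limit theorem for fixed system size}\label{sect:fixed}

Now fix $N$, $a$ and $t$, and let $\beta\to\infty$. If the $a_i$ are distinct, then \eqref{LLN} shows that $T_{-t}\chi_{\lambda(t)}$ has distinct real zeros with high probability, so $\Prob(\tau>t)\to1$. Assume therefore that the largest multiplicity in $a$ is $m\ge2$, and let $c_1,\dots,c_l$ be the values having this multiplicity.

Define a Gaussian polynomial and Gaussian variables by
\[
\Gamma=-\sqrt2\sum_{j=1}^N\int_0^tT_{-u}\Big[\frac{\chi_{y(u)}}{\cdot-y_j(u)}\Big]\,db_j(u),\qquad X_k=\frac{m!\,\Gamma(c_k)}{\chi_a^{(m)}(c_k)}.
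\]
For each $u>0$, the $N$ integrands form a basis of the polynomials of degree less than $N$. So $(X_1,\dots,X_l)$ is a non-degenerate centered Gaussian vector.

Let $I_m$ be the set of $c\in\R$ for which $H_m+c$ is real-rooted. It is a closed interval with $0$ in its interior, and it is compact for $m\ge3$. For instance, $I_2=(-\infty,1]$, $I_3=[-2,2]$ and $I_4=[-3,6]$.

\begin{theorem}\label{thm:fixed}
In this setting, for every $\sigma>0$,
\[
\lim_{\beta\to\infty}\Prob\big(\beta^{1/m}(t-\tau)\le\sigma\big)=\Prob\big(X_k\in\sigma^{m/2}I_m\text{ for }k=1,\dots,l\big).
\]
The limit is less than one, and it tends to one as $\sigma\to\infty$. If $m\ge3$, it tends to zero as $\sigma\to0$.
\end{theorem}
\begin{proof}
It\^o's formula, applied to the elementary symmetric polynomials as in \cite[Section 3]{NTW}, gives
\[
d\chi_{\lambda(u)}=-\frac12\chi_{\lambda(u)}''\,du-\sqrt{\frac2\beta}\sum_{j=1}^N\frac{\chi_{\lambda(u)}}{\cdot-\lambda_j(u)}\,db_j(u).
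\]
Hence $T_{-t}\chi_{\lambda(t)}=\chi_a+\beta^{-1/2}\Gamma_\beta$, where $\Gamma_\beta$ is defined like $\Gamma$ with $\lambda$ in place of $y$. By \eqref{LLN}, the integrands converge uniformly in probability, so $\Gamma_\beta\Pto\Gamma$. Passing to subsequences, we may assume almost sure convergence.

Put $s=\sigma\beta^{-1/m}$. Then $\tau\ge t-s$ if and only if $S=T_s\chi_a+\beta^{-1/2}T_s\Gamma_\beta$ is real-rooted. If $c$ is a value of multiplicity $n$ in $a$, then locally uniformly in $z$,
\[
s^{-n/2}S(c+\sqrt s\,z)\to\frac{\chi_a^{(n)}(c)}{n!}H_n(z)+\mathbf 1_{\{n=m\}}\sigma^{-m/2}\Gamma(c).
\]
Almost surely, each of these limits has simple zeros. By Hurwitz's theorem, they account for all $N$ zeros of $S$. As $S$ has real coefficients, a zero of $S$ is real for large $\beta$ exactly when the corresponding limiting zero is real. This proves the formula. The remaining claims follow from the shape of $I_m$ and the non-degeneracy of $(X_k)$.
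\end{proof}

\begin{example}
For $a=0$ we have $m=N$ and $X_1=\Gamma(0)$. The Gauss--Hermite weights $w_j=N!/H_N'(h_j)^2$ sum to one, and $\Ex[H_N(Z)/(Z-h_j)]=w_jH_N'(h_j)$. The squares of these $N$ numbers sum to $N!$. Therefore $X_1$ has variance $2N!\int_0^tu^{N-1}du=2(N-1)!\,t^N$.
\end{example}

\appendix

\section{Free convolution with semi-circle distributions}

Write $g_\nu(z)=\int(z-x)^{-1}d\nu(x)$. Let $g_0=g_\mu$, and for $u>0$ let $g_u$ be the Cauchy transform of $\rho_u$. We use the following results of Biane \cite{Biane}; see also \cite[Lemmas 2.2 and 2.3]{AH}. The function $v_u$ is continuous. The map $w\mapsto w+ug_0(w)$ is a homeomorphism from
\[
\Lambda_u=\{\alpha+iv:v\ge v_u(\alpha)\}=\Big\{w\in\overline{\Cp}:u\int\frac{d\mu(x)}{|w-x|^2}\le1\Big\}
\]
onto $\overline{\Cp}$. It sends $\alpha+iv_u(\alpha)$ to a real point $x_u(\alpha)$, and $x_u$ is an increasing bijection of $\R$. The function $g_u$ extends continuously to $\overline{\Cp}$, and $g_u(w+ug_0(w))=g_0(w)$ on $\Lambda_u$. In particular, $|g_u|\le u^{-1/2}$ and
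\begin{equation}\label{Biane}
g_u(x_u(\alpha))=\frac{x_u(\alpha)-\alpha-iv_u(\alpha)}u,\qquad\pi\rho_u(x_u(\alpha))=\frac{v_u(\alpha)}u.
\end{equation}

\begin{lemma}\label{lem:cont}
Let $\nu_n\to\mu$ weakly, $u_n\to u>0$ and $w_n\in\overline{\Cp}$. Suppose that
\[
\limsup_n u_n\int\frac{d\nu_n(x)}{|w_n-x|^2}\le1,\qquad w_n+u_ng_{\nu_n}(w_n)\to z.
\]
Then $g_{\nu_n}(w_n)\to g_u(z)$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $g_{\nu_n}(w_n)$ is bounded, and hence so is $w_n$. Let $w$ be a subsequential limit of $w_n$. Fatou's lemma gives $w\in\Lambda_u$. The functions $(w_n-x)^{-1}$ are bounded in $L^2(\nu_n)$, so $g_{\nu_n}(w_n)\to g_0(w)$ along the subsequence by uniform integrability. Thus $z=w+ug_0(w)$, and $g_0(w)=g_u(z)$.
\end{proof}

Taking $\nu_n=\mu$ shows that $g_u(z)$ is jointly continuous on $[s_0,t]\times\overline{\Cp}$. It tends to zero uniformly as $|z|\to\infty$, so it is uniformly continuous there. In $\Cp$ it solves Burgers' equation $\partial_ug=-gg'$. Integrate this equation in $z$ and let $\im z\to0$. It follows that $U_u(x)=\int\log|x-y|\rho_u(y)\,dy$ is continuously differentiable, with
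\begin{equation}\label{dU}
\partial_xU_u(x)=\re g_u(x),\qquad\partial_uU_u(x)=-\tfrac12\re\big(g_u(x)^2\big).
\end{equation}

The next lemma writes $B$ in Hopf--Lax form. Suprema of a logarithmic potential minus a quadratic function also appear in the Gaussian integration method of Assiotis, as developed in \cite[Section 2]{HV}.

\begin{lemma}\label{lem:HL}
Let $0<r\le t-s_0$ and $s=t-r$. Then $cr\le B(r)\le\log(t/s)$, and $B(r)/r\to\pi^2\|\rho_t\|_\infty^2$ as $r\to0$. Moreover,
\begin{equation}\label{HL}
\frac{B(r)}2=\max_{x,k\in\R}\Big\{U_t(x+k)-U_s(x)-\frac{k^2}{2r}\Big\},
\end{equation}
and the maximum is attained with $|x|\le C$ and $|k|\le Cr$. The constants do not depend on $r$.
\end{lemma}
\begin{proof}
The function $u\mapsto v_u(\alpha)$ is continuous and non-decreasing, $v_u^2\le u$, and $v_{s_0}\not\equiv0$. These facts and \eqref{Biane} give the bounds on $B$ and the limit.

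Define
\[
\psi_u(\alpha)=\max_x\Big\{U_u(x)-\frac{(x-\alpha)^2}{2u}\Big\}.
\]
By \eqref{Biane} and \eqref{dU}, the $x$-derivative of the expression in braces at $x=x_u(\alpha')$ is $(\alpha-\alpha')/u$. So the unique maximizer is $x=x_u(\alpha)$. The envelope theorem gives
\[
\partial_u\psi_u(\alpha)=-\frac12\re\big(g_u(x)^2\big)+\frac{(x-\alpha)^2}{2u^2}=\frac{v_u(\alpha)^2}{2u^2}.
\]
Hence $B(r)/2=\sup(\psi_t-\psi_s)$.

Let $\Phi(x)=\sup_k\{U_t(x+k)-k^2/(2r)\}$. Since $r+s=t$,
\[
\psi_t(\alpha)=\sup_x\Big\{\Phi(x)-\frac{(x-\alpha)^2}{2s}\Big\}.
\]
This gives $\psi_t-\psi_s\le\sup(\Phi-U_s)$. Conversely, every real $x$ equals $x_s(\alpha)$ for some $\alpha$, and then
\[
\Phi(x)-U_s(x)=\Phi(x)-\frac{(x-\alpha)^2}{2s}-\psi_s(\alpha)\le\psi_t(\alpha)-\psi_s(\alpha).
\]
This proves \eqref{HL} with a supremum.

The gradient of $U$ is bounded, so the expression in \eqref{HL} is negative unless $|k|\le Cr$. The gradient also tends to zero at infinity. So for $|k|\le Cr$ and $|x|$ larger than a constant, the expression is less than $cr/4$. The supremum is therefore attained in the stated region.
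\end{proof}

\section{Characteristics of the heat flow}

We adapt to the deterministic flow the method of characteristics that Huang and Landon \cite{HL} used for Dyson's Brownian motion. The notation is that of Section~\ref{sect:threshold}.

\begin{lemma}\label{lem:char}
Let $q$ be a monic real-rooted polynomial of degree $N$, and let $\sigma>0$ and $z\in\Cp$. Put $q_u=T_{u/N}q$, $\gamma=G_{q_\sigma}(z)$ and $\theta=1/(N\im z)$. There is a point $w$ with $\im w\ge\im z$ such that
\begin{gather*}
|G_q(w)-\gamma|\le\theta,\qquad|w-z+\sigma\gamma|\le\sigma\theta,\\
\big|\log q(w)-\log q_\sigma(z)+\tfrac12N\sigma\gamma^2\big|\le2N\sigma\theta(|\gamma|+\theta),
\end{gather*}
and
\begin{equation}\label{inside}
\frac{\sigma|\im G_q(w)|}{\im w}\le\min\Big\{e^{\sigma N\theta^2},\ \frac{|\im\gamma|+\theta}{(|\im\gamma|-\theta)_+}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $G=G_{q_u}$. The equation $\partial_uq_u=-q_u''/(2N)$ gives
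\[
\partial_u\log q_u=-\tfrac12(NG^2+G'),\qquad\partial_uG=-GG'-\frac{G''}{2N}.
\]
Solve $\dot z_u=G_{q_u}(z_u)$ backward from $z_\sigma=z$. Put $\eta_u=\im z_u$ and $m_u=|\im G_{q_u}(z_u)|=-\dot\eta_u$. Then $\eta_u\ge\im z$ and $|G|\le1/\im z$, so the solution exists down to time zero. Let $w=z_0$.

Since $q_u$ is real-rooted, $|G'|\le m_u/\eta_u$ and $|G''|\le2m_u/\eta_u^2$ at $z_u$. Therefore
\begin{equation}\label{dG}
\Big|\frac d{du}G_{q_u}(z_u)\Big|\le\frac{m_u}{N\eta_u^2}=\frac d{du}\frac1{N\eta_u}.
\end{equation}
Thus $|G_{q_u}(z_u)-\gamma|\le\theta$ on $[0,\sigma]$, which gives the first two estimates. The third follows by integrating
\[
\frac d{du}\log q_u(z_u)=\tfrac12(NG^2-G'),
\]
because $|G^2-\gamma^2|\le\theta(2|\gamma|+\theta)$ and $|G'|\le N\theta(|\gamma|+\theta)$.

Finally, $\im w\ge\sigma\min_um_u$, so the left-hand side of \eqref{inside} is at most $m_0/\min_um_u$. By \eqref{dG}, we have both $|\dot m_u|\le N\theta^2m_u$ and $\big|m_u-|\im\gamma|\big|\le\theta$. These give the two bounds in \eqref{inside}.
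\end{proof}

\begin{lemma}\label{lem:local}
Under \eqref{A}, as $N\to\infty$,
\[
\sup\big\{|G_{p_u}(z)-g_u(z)|:s_0\le u\le t,\ \im z\ge(\log N)/N\big\}\to0.
\]
\end{lemma}
\begin{proof}
Suppose the difference stays away from zero along a sequence $(u_N,z_N)$. All zeros and supports lie in a fixed interval, so $z_N$ is bounded. We may assume that $(u_N,z_N)\to(u,z)$. Write $G=G_{p_{u_N}}$ and $M=\sqrt{\log N}$.

Move vertically upward from $z_N$, and stop at the first point $z_N'$ at which
\[
N\im z_N'\,|\im G(z_N')|\ge M\qquad\text{or}\qquad\im z_N'\ge N^{-1/4}.
\]
Possibly $z_N'=z_N$. At height $y$ on the way, $|G'|\le|\im G|/y\le M/(Ny^2)$. Hence $z_N'\to z$ and $|G(z_N')-G(z_N)|\le M/\log N\to0$.

Apply Lemma~\ref{lem:char} to $q=p_0$, $\sigma=u_N$ and the point $z_N'$. It yields $w_N$ with
\[
G_{p_0}(w_N)-G(z_N')\to0,\qquad w_N+u_NG_{p_0}(w_N)\to z.
\]
Let $\nu_N$ be the empirical measure in \eqref{A}. By \eqref{inside} and the choice of $z_N'$,
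\[
u_N\int\frac{d\nu_N(x)}{|w_N-x|^2}\le\max\Big\{e^{t/\sqrt N},\frac{M+1}{M-1}\Big\}\to1.
\]
Lemma~\ref{lem:cont} now gives $G(z_N)\to g_u(z)$. Since $g_{u_N}(z_N)\to g_u(z)$ as well, we have a contradiction.
\end{proof}

\end{document}
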